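# Cooperative Online Learning with Any Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of randomly activated agents faces a common adversarial learning problem, and messages travel at most $d$ hops. The $d$-th independence number $\alpha_d$ is known to control the network regret for experts and for some bandit problems. We ask whether it does so for every learning problem, and show that it does. When one agent is active per round, any single-agent algorithm with a concave regret bound $\rho$, under any kind of feedback, yields network regret at most $\kappa\rho(T/\kappa)$, where $\kappa=\alpha_d+d$. This value of $\kappa$ is optimal, constant included. We also treat simultaneous activations and unknown networks. Finally, we prove that a learner's tolerance to delays cannot in general be transferred to the network by any protocol.

**Keywords:** multiagent learning, black-box reductions, partial feedback, independence number, online learning with delays

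## 1. Introduction

Consider ad servers in different locations that learn a common reserve price. Requests reach the servers at random, and news of each auction spreads only to nearby servers. What an auction reveals depends on the price that was posted, so a server may be unable to learn from a neighbor's observation as it would from its own.

We study this difficulty in the model of Cesari and Della Vecchia (2021). In round $t$, each agent $v$ in a random set $\mathcal A_t$ plays an action $x_t(v)$. Performance is measured by the expected network regret

$$R_T=\sup_{x}\ \mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}\big(\ell_t(x_t(v))-\ell_t(x)\big).\tag{1}$$

Their Theorem 6 is a reduction, stated for experts and bandits. With one activation per round, it turns a single-agent bound under total delay $D_T$ into a network bound:

$$\sqrt{b_1T}+\sqrt{b_2D_T}\quad\longmapsto\quad\sqrt{b_1\alpha_dT}+\sqrt{b_2dT}.\tag{2}$$

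Each agent feeds everything it hears to its own copy of the algorithm. With full information, the single-agent guarantee applies to this copy. With partial feedback, the guarantee covers only feedback on the algorithm's own actions, so it does not apply automatically.

One remedy is to cover the agents by groups whose members all hear each other, and let each group share a learner. This replaces $\alpha_d$ by a clique cover number, which can be exponentially larger. For $d=1$ and almost every graph on $N$ vertices, the two are of order $\log N$ and $N/\log N$. This leads to our question.

> *Does the independence number bound the cost of decentralization for every learning problem, even when one learner's observations are useless to another?*

The answer is yes. Our agents never merge observations. Instead, each occasionally overwrites its learner with a neighbor's. A learner may be copied many times or not at all, but every surviving learner has a history that is a valid single-agent run. We choose the copying probabilities so that the time gaps in this history are stationary, with mean at most $\alpha_d+d$.

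Section 3 analyzes a single learner on such a history. Section 4 gives the reduction and its applications. Section 5 removes the need to know the network. Section 6 proves optimality and shows that the stronger transfer (2) is impossible for general feedback.

## 2. Related work

Cesa-Bianchi et al. (2020) prove that mirror descent with full information and stochastic activations has regret of order $\sqrt{\alpha_1T}$, with a matching lower bound. They use clique covers for adversarial activations.

Under partial feedback, the bounds in terms of $\alpha_d$ that we know of pool importance-weighted estimates, following Cesa-Bianchi et al. (2019). Let $Q$ be the expected number of active agents. For $k$-armed bandits, the feedback-graph result of Cesa-Bianchi et al. (2024) gives regret of order

$$Q\sqrt{(k\alpha_d/Q+d+1)\,T\log k}.\tag{3}$$

For semi-bandits with actions of size at most $m$, the oracle-efficient algorithm of Della Vecchia and Cesari (2021) gives

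$$Q\sqrt{(k\alpha_1/Q+m)\,mkT\log k}.\tag{4}$$

Other reductions assume that all agents act in every round. Bar-On and Mansour (2019) let agents copy the distribution of a nearby leader. Howson et al. (2024) give a leader-based black-box reduction for stochastic bandits. Qiu et al. (2026) reduce distributed adversarial bandits to delayed learning by gossiping loss estimates.

Several of our ingredients are borrowed.

- Running a learner on spaced subsequences goes back to Weinberger and Ordentlich (2002).
- Lemma 1 is a finite-horizon form of Palm inversion, or of the formula of Kac (1947).
- Tracing copies backwards is the duality of the voter model (Holley and Liggett, 1975). Models that travel through a network appear in gossip learning (Ormándi et al., 2013).
- Our adoption rule has the Metropolis form, and its sequential version follows Alaei (2014).
- Lemma 2 combines progressive filling, from max-min fair allocation, with the greedy proof of the Caro–Wei bound.

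Our main result, Theorem 4, combines these to give

$$R_T\le Q\,\kappa\,\rho(T/\kappa),\qquad \kappa=\begin{cases}\alpha_d+d&\text{single activation }(Q=1),\\ \alpha_d/Q+d+1&\text{multiple activations.}\end{cases}\tag{5}$$

To our knowledge, it is the first bound in this model that depends on the graph only through $\alpha_d$ and holds for arbitrary feedback. It improves (4), and it removes the logarithm from (3) when $Q(d+1)\le\alpha_d$.

## 3. Single agent on a random set of rounds

### 3.1 Learning with arbitrary feedback

A *problem* consists of a set of actions, a set of outcomes, a loss $\ell(x,\omega)\in[0,1]$, a feedback map $f(x,\omega)$, and a family of admissible outcome sequences that is closed under taking subsequences. Usually all sequences are admissible. An oblivious adversary fixes an admissible sequence $\omega_1,\dots,\omega_T$. We write $\ell_t(x)=\ell(x,\omega_t)$. Playing $x$ in round $t$ reveals only $f(x,\omega_t)$.

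An algorithm BASE starts from a fixed state. In one *step*, it draws a fresh random seed and computes an action from the state and the seed. It then computes its next state from these and the feedback. Every algorithm has this form, since the state can be the whole history.

We say that BASE has *regret bound* $\rho$ if, for every $n$, its expected regret against any fixed action on any admissible sequence of length $n$ is at most $\rho(n)$. Throughout, $\rho:[0,\infty)\to[0,\infty)$ is concave. Its perspective

$$\Psi(\mu,n)=\mu\,\rho(n/\mu)$$

is then jointly concave, positively homogeneous, and nondecreasing in both arguments.

### 3.2 Histories with stationary gaps

Fix the outcomes and a comparator $x$. For a set $S$ of rounds, run BASE on the outcomes indexed by $S\cap[1,t)$, in order, and let $X$ be its next action. Put $r_t(S)=\mathbb E[\ell_t(X)-\ell_t(x)]$.

For a sequence $g=(g_1,g_2,\dots)$ of positive integers, let $g'=(g_2,g_3,\dots)$ and

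$$\Lambda(t,g)=\{t,\ t-g_1,\ t-g_1-g_2,\dots\}\cap[1,\infty).$$

**Lemma 1** *If $g$ is random, $g'$ has the same law as $g$, and $\mu=\mathbb E g_1<\infty$, then*

$$\sum_{t=1}^T\mathbb E\,r_t(\Lambda(t,g))\le\Psi(\mu,T).$$

**Proof** For integers $t\le T$, let

$$F(t,g)=\sum_{s\in\Lambda(t,g)}r_s(\Lambda(t,g)),\qquad n(t,g)=|\Lambda(t,g)|.$$

Both vanish for $t\le0$. Since $F(t,g)$ is the regret of BASE on a subsequence, $F(t,g)\le\rho(n(t,g))$.

For $1\le t\le T$ we have $r_t(\Lambda(t,g))=F(t,g)-F(t-g_1,g')$. Summing gives

$$\sum_{t=1}^Tr_t(\Lambda(t,g))=\sum_{t=1}^TF(t,g)-\sum_{t=1}^TF(t,g')+\sum_{j=0}^{g_1-1}F(T-j,g').$$

The first two sums on the right have equal expectations, so

$$\sum_{t=1}^T\mathbb E\,r_t(\Lambda(t,g))\le\mathbb E\sum_{j=0}^{g_1-1}\rho\big(n(T-j,g')\big).$$

The same telescoping, applied to $1=n(t,g)-n(t-g_1,g')$, gives

$$T=\mathbb E\sum_{j=0}^{g_1-1}n(T-j,g').$$

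The operation $\mu^{-1}\mathbb E\sum_{j=0}^{g_1-1}$ is an expectation under a probability measure. Jensen's inequality for this measure finishes the proof. ∎

## 4. From any single-agent algorithm to cooperative multi-agent

The agents are the vertices of a finite undirected graph with distance $\delta$. Let $\mathcal N_d(v)=\{u:\delta(u,v)\le d\}$. Let $\alpha_d$ be the largest size of a set of agents with pairwise distances greater than $d$.

**Communication.** We use the protocol in Section 4 of Cesari and Della Vecchia (2021). Agents share a clock. After playing, an active agent may send a message with arbitrary content. A message sent by $u$ in round $s$ reaches each $v\in\mathcal N_d(u)$ at the end of round $s+\delta(u,v)$, and reaches nobody else. Inactive agents relay messages but originate none, since otherwise they could resend everything and defeat the range limit.

**Activations.** The sets $\mathcal A_t$ are i.i.d., with $q(v)=\mathbb P(v\in\mathcal A_t)$ and $Q=\sum_vq(v)>0$. Under *single activation*, exactly one agent is active in each round. Under *multiple activations*, agents are activated independently. Agents with $q(v)=0$ only relay, and we omit them from all sums.

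**Weights.** Given weights $M(v)>0$, define

$$w(u,v)=\min\{M(u),M(v)\}\,\mathbb I\{\delta(u,v)\le d\},\qquad L(v)=\sum_uq(u)w(u,v).$$

We call $L(v)$ the *load* of $v$. The weights are *balanced* if every load equals 1.

---

**Algorithm 1** Copy a Neighbor (COPY)

**input:** BASE and weights $M$, which must be balanced under multiple activations

**initialization:** every agent stores the initial state of BASE

**for** $t=1,2,\dots$

1. Each active agent duplicates its stored state and plays one step of BASE with the duplicate. It sends the resulting state, together with $t$, its name and its weight.
2. If $t>d$, each agent $v$ examines the messages sent in round $t-d$ from $\mathcal N_d(v)$, its own included. It *adopts* at most one of them, overwriting its stored state.
   - *Single activation.* The message of $u$ is adopted with probability $w(u,v)/M(v)$.
   - *Multiple activations.* Senders are examined in a fixed order $\prec$ until one is adopted. When examined, $u$ is adopted with probability
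   $$\frac{w(u,v)}{M(v)+1-\sum_{u'\prec u}q(u')w(u',v)},$$
   where the sum includes inactive agents.

---

The last ratio is a probability because its denominator is at least $M(v)+1-L(v)=M(v)$. Each agent stores one state, each message carries one state, and each activation costs one step of BASE.

Let $K(v)=M(v)$ under single activation and $K(v)=M(v)+1$ under multiple activations. In both cases,

$$\mathbb P(v\text{ adopts a state sent by }u\text{ in round }s)=\frac{q(u)w(u,v)}{K(v)}.\tag{6}$$

For single activation this is immediate. For multiple activations, use induction along $\prec$. No predecessor of $u$ is adopted with probability $1-\sum_{u'\prec u}q(u')w(u',v)/K(v)$, and this event is independent of the activation of $u$. Multiplying by $q(u)$ and by the adoption probability gives (6).

**Lemma 2** *Balanced weights exist, and they satisfy $\sum_vq(v)M(v)\le\alpha_d$.*

**Proof** Start with all weights at zero and raise them at a common speed. Freeze $M(v)$ when $L(v)$ reaches 1. This eventually happens, since $L(v)$ is continuous and at least $q(v)M(v)$. From then on, every other weight is either frozen or at least $M(v)$, so $L(v)$ no longer changes. The final weights are therefore balanced.

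For the bound, repeatedly pick a remaining agent $v$ of largest weight and delete the remaining agents in $\mathcal N_d(v)$. Each agent $u$ deleted in this step has $M(u)=w(u,v)$. So the step removes at most $L(v)=1$ from $\sum_uq(u)M(u)$. The picked agents have pairwise distances greater than $d$, so there are at most $\alpha_d$ steps. ∎

For an inactive agent, let $x_t(v)$ be the action it would have played from its stored state. Fix a comparator $x$ and put

$$R(v)=\sum_{t=1}^T\mathbb E[\ell_t(x_t(v))-\ell_t(x)].$$

Since $x_t(v)$ is independent of $\mathcal A_t$, the network regret against $x$ equals $\sum_vq(v)R(v)$.

**Lemma 3** *Let $Z=\sum_vq(v)L(v)$. Then COPY satisfies*

$$\sum_vq(v)L(v)R(v)\le\Psi\Big(dZ+\sum_vq(v)K(v),\ ZT\Big).$$

**Proof** Let $\xi_s$ consist of the activations of round $s$ and the coins used to adopt messages of round $s$. These variables are i.i.d. and independent of the seeds of BASE. Extend them to all $s\in\mathbb Z$.

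Trace the state stored by $v$ at the start of round $t$ backwards. Put $(t_0,u_0)=(t,v)$. Given $(t_i,u_i)$, let $t_{i+1}$ be the largest $s\le t_i-d-1$ such that $\xi_s$ makes $u_i$ adopt a message, and let $u_{i+1}$ be the sender. Write $g_{i+1}=t_i-t_{i+1}$.

If $t_{i+1}\ge1$, the state of $u_i$ at time $t_i$ comes from that of $u_{i+1}$ at time $t_{i+1}$ by one step of BASE on $\omega_{t_{i+1}}$. If $t_{i+1}\le0<t_i$, it is the initial state. Conditioning on $(\xi_s)_s$ therefore gives

$$\mathbb E[\ell_t(x_t(v))-\ell_t(x)]=\mathbb E\,r_t(\Lambda(t,g)).\tag{7}$$

By (6), agent $v$ adopts a message of a given round with probability $\lambda(v)=L(v)/K(v)>0$. The first $i$ steps of the trace are determined by the $\xi_s$ with $s\ge t_i$, and the next step inspects only smaller indices. Hence, given these steps and $u_i=v$, for every $j\ge1$,

$$\mathbb P(g_{i+1}=d+j,\ u_{i+1}=u)=(1-\lambda(v))^{j-1}\lambda(v)\cdot\frac{q(u)w(u,v)}{L(v)}.$$

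This law depends on neither $i$ nor $t$. Since $w$ is symmetric, the Markov chain $(u_i)$ is reversible with respect to $\pi(v)=q(v)L(v)/Z$.

Now draw $u_0$ from $\pi$. Then $u_1$ also has law $\pi$, so $g'$ has the law of $g$. The mean gap is

$$\mu=\sum_v\pi(v)\Big(d+\frac{K(v)}{L(v)}\Big)=d+\frac1Z\sum_vq(v)K(v).$$

Lemma 1 and (7) give $\sum_v\pi(v)R(v)\le\Psi(\mu,T)$. Multiplying by $Z$ proves the claim. ∎

**Theorem 4** *For any problem, let BASE have regret bound $\rho$. On every network, for all $q$, $d$ and $T$, COPY with balanced weights satisfies*

$$R_T\le Q\,\kappa\,\rho(T/\kappa),$$

*where $\kappa=\alpha_d+d$ under single activation and $\kappa=\alpha_d/Q+d+1$ under multiple activations.*

**Proof** With balanced weights, $Z=Q$ and the left side of Lemma 3 is the network regret against $x$. By Lemma 2, $\sum_vq(v)K(v)$ is at most $\alpha_d$ under single activation and at most $\alpha_d+Q$ under multiple activations. In both cases the right side of Lemma 3 is at most $\Psi(Q\kappa,QT)$. ∎

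### 4.1 Consequences for single activation

If $\rho(n)=Cn^\beta$, Theorem 4 gives $R_T\le C\kappa^{1-\beta}T^\beta$. We now substitute known single-agent bounds, using the doubling trick for algorithms tuned to a horizon.

**Corollary 5** *Under single activation, with $\kappa=\alpha_d+d$, COPY attains the following orders of regret.*

| Problem | $\rho(n)$ | $R_T$ |
|---|---|---|
| $k$-armed bandits (Audibert and Bubeck, 2009) | $\sqrt{kn}$ | $\sqrt{k\kappa T}$ |
| Semi-bandits with actions of size $m$ in $\{0,1\}^k$ (Audibert et al., 2014) | $\sqrt{mkn}$ | $\sqrt{mk\kappa T}$ |
| Linear bandits on a compact subset of $\mathbb R^k$ (Bubeck et al., 2012) | $k\sqrt{n\log(n+2)}$ | $k\sqrt{\kappa T\log(T+2)}$ |
| Locally observable finite partial monitoring (Lattimore and Szepesvári, 2020, Ch. 37) | $\sqrt n$ | $\sqrt{\kappa T}$ |
| Globally observable finite partial monitoring (same reference) | $n^{2/3}$ | $\kappa^{1/3}T^{2/3}$ |

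Semi-bandit losses are on their usual scale $[0,m]$. The constants in the last two rows depend on the game but not on the network.

### 4.2 Consequences for multiple activations

**Corollary 6** *Under multiple activations, COPY attains regret $O(\sqrt{k\alpha_dQT})$ for $k$-armed bandits whenever $Q(d+1)\le\alpha_d$. For semi-bandits with $d=1$, it attains regret*

$$O\Big(Q\sqrt{(m\alpha_1/Q+m)\,mkT\log k}\Big)$$

*with an oracle-efficient base algorithm.*

**Proof** For the first claim, $\kappa\le2\alpha_d/Q$. For the second, $\kappa=\alpha_1/Q+2$, and we use the oracle-efficient algorithm of Neu and Bartók (2013), which has $\rho(n)=O(m\sqrt{kn\log k})$. ∎

The second bound replaces $k\alpha_1$ in (4) by $m\alpha_1$. When $Q(d+1)$ is much larger than $\alpha_d$, pooled estimates as in (3) can do better than COPY.

## 5. Cooperative learning on an unknown network

Balanced weights depend on the graph and on $q$. Under single activation, the agents can approximate them by running the construction of Lemma 2 in real time. This takes one extra bit per message.

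---

**Algorithm 2** Weight tuning over rounds $1,\dots,2^j$

**parameters:** $\varepsilon=(j+1)2^{-j}$, $c_t=\varepsilon(1+\varepsilon)^{t-1}$, and $\tau=|\{t\ge1:(d+1)c_t\le1\}|$

1. If $\tau=0$, output $M\equiv1$ and stop.
2. Let $Y_s(v)$ be the sum of $c_t$ over the rounds $t\le s$ in which a *flag* was sent from $\mathcal N_d(v)$.
3. Agent $v$ is *open* in round $t\le\tau$ if $Y_{t-d-1}(v)<1$. An agent that is both active and open sends a flag.
4. Output $M(v)=c_1+\dots+c_{\sigma(v)}$, where $\sigma(v)$ is the last round in which $v$ is open.

---

Agent $v$ knows $Y_{t-d-1}(v)$ at the start of round $t$. Also $\tau\le2^j$, because $\varepsilon\le1$ gives $1+\varepsilon\ge2^\varepsilon$, and so $c_{2^j+1}\ge2(j+1)>1$. The next lemma is proved in Appendix A.

**Lemma 7** *Under single activation, the weights output by Algorithm 2 satisfy*

$$\mathbb E\sum_vq(v)M(v)\le2\alpha_d,\qquad \mathbb EZ\le2,\qquad \mathbb E\sum_vq(v)|L(v)-1|\le\sqrt{6\alpha_d\varepsilon}+3(d+1)\alpha_d\varepsilon.$$

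Let epoch $i\ge0$ consist of rounds $2^i,\dots,2^{i+1}-1$. In *self-tuned COPY*, the agents run Algorithm 2 with $j=i$ during epoch $i$. For $i\ge1$ they also run a fresh instance of COPY, with the weights from epoch $i-1$. The action in round 1 is arbitrary. The agents need to know $d$, but not the graph, $q$, $T$ or $\rho$.

**Theorem 8** *Under single activation, let $\kappa=\alpha_d+d$ and $I=\lfloor\log_2T\rfloor$. Self-tuned COPY satisfies*

$$R_T\le1+2\kappa\sum_{i=1}^I\rho(2^i/\kappa)+12\sqrt{\alpha_dTI}+3(d+1)\alpha_dI(I+1).$$

*If $\rho(n)=Cn^\beta$ with $0<\beta\le1$, the second term is at most $\frac{2}{1-2^{-\beta}}\,\kappa\rho(T/\kappa)$.*

**Proof** Fix a comparator and an epoch $i\ge1$. Condition on the weights, which are independent of this epoch's activations. Within the epoch, $|R(v)|\le2^i$. By Lemma 3, the epoch's regret is at most

$$\Psi\Big(dZ+\sum_vq(v)M(v),\ 2^iZ\Big)+2^i\sum_vq(v)|L(v)-1|.$$

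Take expectations, using the concavity of $\Psi$ and Lemma 7 with $\varepsilon=i2^{1-i}$. The result is at most

$$\Psi(2\kappa,2^{i+1})+\sqrt{12\alpha_d\,i\,2^i}+6(d+1)\alpha_d\,i.$$

Sum over $i\le I$, using $\sqrt{12}\sum_{i=1}^I2^{i/2}\le12\sqrt T$, and add 1 for the first round. ∎

We do not know whether the additional terms are necessary.

## 6. Lower bounds

This section concerns single activation. The bounds hold for every protocol in the model of Section 4, even with shared randomness and full knowledge of the graph and $q$.

For a graph $H$ and an odd $d$, form $G_H$ by attaching a path of length $(d-1)/2$ to every vertex of $H$. Call the far ends of these paths *terminals*, and let $q$ be uniform on them. Distinct terminals are at distance exactly $d$ if their vertices are adjacent in $H$, and at distance greater than $d$ otherwise. Any two vertices on paths attached to equal or adjacent vertices are within distance $d$. Hence $\alpha_d(G_H)$ equals the independence number of $H$.

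We first show that the constant in Theorem 4 is exact.

**Proposition 9** *There is a problem with regret bound $\rho\equiv1/2$ with the following property. For every integer $\alpha\ge1$, odd $d$ and $\eta>0$, there are a network with $\alpha_d=\alpha$, a distribution $q$ and a horizon $T$ for which every protocol has $R_T\ge(1-\eta)(\alpha+d)/2$ on some admissible sequence.*

**Proof** Actions and outcomes are bits, and only constant sequences are admissible. The loss is $\mathbb I\{x\ne\omega\}$ and the feedback is $\omega$. Guessing once at random gives $\rho\equiv1/2$.

Take $G_H$, where $H$ consists of $\alpha$ disjoint cliques of size $N$, and draw the bit uniformly. A terminal that has neither played nor received a message errs with probability $1/2$. As $N\to\infty$, the terminal active in round $t$ is of this kind with probability tending to $(1-1/\alpha)^{\max\{t-d-1,0\}}$. These limits sum to $d+\alpha$ over $t\ge1$. Take $T$ large, and then $N$ large. ∎

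The independent-set argument of Cesa-Bianchi et al. (2020) gives a bound for every graph.

**Proposition 10** *Suppose all sequences are admissible. Draw a distribution $P$ from a prior, and draw outcomes i.i.d. from $P$. Suppose that, over $\lfloor T/\alpha_d\rfloor$ rounds, every single-agent algorithm has expected regret at least $\underline\rho$ against an action of least mean loss under $P$. Then, for some $q$, every protocol has $R_T\ge\alpha_d\underline\rho/2$ on some sequence.*

**Proof** Let $q$ be uniform on $\alpha_d$ agents with pairwise distances greater than $d$. Given the activations, each of them is a single-agent learner with nonnegative expected regret in every round. By the standard bound on binomial medians, each is active at least $\lfloor T/\alpha_d\rfloor$ times with probability at least $1/2$. ∎

For $k\ge2$ arms and $n\ge k$ rounds, one can take $\underline\rho$ of order $\sqrt{kn}$ (Auer et al., 2002). So, for the worst $q$, the minimax network regret is $\Theta(\sqrt{k\alpha_dT})$ whenever $d\le\alpha_d$ and $T\ge k\alpha_d$. For $d=1$ this covers every graph.

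Finally, we return to (2). Setting the delays to zero and applying Theorem 4 gives $\sqrt{b_1(\alpha_d+d)T}$. When $d\le\alpha_d$, this recovers (2) up to a factor $\sqrt2$, for all feedback and without any tolerance to delays. When $d\gg\alpha_d$ and $b_1\gg b_2$, the bound (2) is much smaller. In general it cannot be attained.

**Theorem 11** *For every integer $h\ge2$, there are $d$, a network with $\alpha_d\le d/(2h)$, and a distribution $q$ such that, for every multiple $T$ of $hd$, some problem has both of the following properties.*

1. *A single agent, receiving the feedback of round $t$ at the end of round $t+d_t$, can guarantee regret at most $\sqrt{2hn}+\sqrt{6\sum_{t\le n}d_t}$, for all $n$ and all delays.*
2. *Every cooperative protocol has $R_T\ge\frac14\sqrt{hdT}$ on some admissible sequence.*

The proof is in Appendix B. Here $b_1=2h$ and $b_2=6$, so the right side of (2) is at most $3.5\sqrt{dT}$. It is too small by the unbounded factor $\sqrt h/14$, at arbitrarily long horizons on a fixed network. In contrast, the bound $\sqrt{b_1(\alpha_d+d)T}$ of Theorem 4 is tight within a factor 7.

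The problem in Theorem 11 is built for this purpose. The theorem does not rule out bounds of the form (2) for particular problems, such as $k$-armed bandits.

## Appendix A. Proof of Lemma 7

If $\tau=0$, then $M\equiv1$, all loads lie in $(0,1]$, and $(d+1)\varepsilon>1$. All three claims follow. Assume from now on that $\tau\ge1$.

Agent $v$ is open exactly in rounds $1,\dots,\sigma(v)$. Summing the geometric series gives

$$c_{\sigma(v)}\le c_{\sigma(v)+1}=\varepsilon(1+M(v)).\tag{8}$$

Put $Y(v)=Y_{\sigma(v)}(v)$. Since $v$ is open in round $\sigma(v)$,

$$Y(v)<1+(d+1)c_{\sigma(v)}\le2.\tag{9}$$

If $Y(v)<1$, then $\sigma(v)=\tau$, and so $(d+1)c_{\sigma(v)+1}>1$. Combining this with (8) and (9), we have in every case

$$|Y(v)-1|\le(d+1)\varepsilon(1+M(v)).\tag{10}$$

**Total weight.** The set of agents open in round $t$ is determined before that round. Therefore

$$\mathbb E\sum_vq(v)M(v)=\mathbb E\sum_{t\le\tau}c_t\,\mathbb I\{\text{a flag is sent in round }t\}.$$

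Repeatedly take the latest remaining flag, sent by $v$ say, and delete all remaining flags sent from $\mathcal N_d(v)$. These flags date from rounds up to $\sigma(v)$, so their total weight is at most $Y(v)\le2$. The chosen senders have pairwise distances greater than $d$. The sum is thus at most $2\alpha_d$, which is the first claim.

**Loads.** Let $B_t(v)$ indicate that, in round $t$, agent $v$ is open and a flag is sent from $\mathcal N_d(v)$. The quantity $\min\{M(u),M(v)\}$ is the sum of $c_t$ over the rounds in which both $u$ and $v$ are open. Writing $\mathcal F_{t-1}$ for the history before round $t$, we obtain

$$Y(v)=\sum_{t\le\tau}c_tB_t(v),\qquad L(v)=\sum_{t\le\tau}c_t\,\mathbb E[B_t(v)\mid\mathcal F_{t-1}].$$

Hence $\mathbb EL(v)=\mathbb EY(v)\le2$, which gives the second claim.

Orthogonality of martingale increments, with (8) and (9), gives

$$\mathbb E(Y(v)-L(v))^2\le\mathbb E\sum_tc_t^2B_t(v)\le\mathbb E[c_{\sigma(v)}Y(v)]\le2\varepsilon\,\mathbb E(1+M(v)).$$

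By the first claim, $\mathbb E\sum_vq(v)(1+M(v))\le3\alpha_d$. So Cauchy–Schwarz gives $\mathbb E\sum_vq(v)|Y(v)-L(v)|\le\sqrt{6\alpha_d\varepsilon}$, and (10) gives $\mathbb E\sum_vq(v)|Y(v)-1|\le3(d+1)\alpha_d\varepsilon$. Adding the two proves the third claim. ∎

## Appendix B. Proof of Theorem 11

We build a problem in which progress requires distributing one secret to many rounds and then collecting their results in one place. A delayed single agent can do this in parallel. A network whose information flow is locally almost a tree cannot.

### B.1 The network

We use a random graph, in the spirit of Erdős (1959). Fix $h$ and let $d$ be odd and large. Let $H$ have $N=d^4$ vertices, with each edge present independently with probability $p=(\ln d)^2/d$. The network is $G_H$, and we identify terminals with vertices of $H$.

Divide time into windows of $hd$ rounds. Within a window, join two rounds if their active terminals are adjacent in $H$. Call the window:

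- *repeating* if some terminal is active twice in it;
- *dense* if it is not repeating and its graph has a subgraph with at most $3h$ vertices and more edges than vertices;
- *sparse* otherwise.

A window is repeating with probability at most $(hd)^2/N=h^2/d^2$. Averaged over $H$, it is dense with probability at most

$$\sum_{b\le3h}(hd)^b\,2^{b^2}p^{b+1}=p\sum_{b\le3h}2^{b^2}(h\ln^2d)^b,$$

which tends to 0 as $d\to\infty$. The probability that $H$ has an independent set of size $a=\lceil d/(2h)\rceil$ is at most $(Ne^{-p(a-1)/2})^a$, which also tends to 0. By Markov's inequality, we can fix $d$ and $H$ such that $\alpha_d\le d/(2h)$ and

$$h\,\mathbb P(\text{dense})+hd\,\mathbb P(\text{repeating})\le1.\tag{11}$$

### B.2 The problem

Let $J=4T/(hd)$. A *table* consists of numbers in $[0,1]$ called passwords $P_r$, tickets $U_{r,j}$ and stamps $S_{r,j,i}$, where $1\le r\le J$ and $i,j\in\mathbb N$. An outcome is a table together with a serial number in $\mathbb N$. A sequence is admissible if it has a single table and distinct serial numbers.

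Each action includes guesses for the entries listed below. In a round with serial number $i$, it has the stated effect if all its guesses are correct.

| Action | Entries guessed | Effect |
|---|---|---|
| request$(r)$ | $P_{r-1}$ (none if $r=1$) | reveals $U_{r,i}$ |
| present$(r,j)$ | $U_{r,j}$ | reveals $S_{r,j,i}$ |
| redeem$(r,j,A)$, with $A$ a set of $2h-2$ serial numbers | $S_{r,j,i'}$ for all $i'\in A$ | reveals $P_r$ |
| finish | $P_J$ | the loss is 0 |

In all other cases the loss is $J^{-1/2}$. The feedback consists of the serial number, the loss, and the revealed entry if there is one. The fixed action that finishes with the true $P_J$ has zero loss.

### B.3 A single agent with delays

For $r=1,\dots,J$ in turn, the learner requests until a ticket arrives, presents that ticket until $2h-2$ stamps have arrived, and redeems them until $P_r$ arrives. Afterwards it finishes in every round.

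There are $3J$ phases. Each waits for $c$ answers to its own rounds, where $c$ is 1 or $2h-2$. Suppose a phase occupies $y>c$ of the first $n$ rounds. When the last of these starts, at least $y-c$ earlier rounds of the phase are unanswered. Their delays sum to at least $1+\dots+(y-c)\ge(y-c)^2/2$. Thus every phase satisfies $y\le c+\sqrt{2D'}$, where $D'$ is the total delay of its rounds up to time $n$.

Let $D_n=\sum_{t\le n}d_t$. By Cauchy–Schwarz, the number of rounds with positive loss is at most

$$\min\{n,2hJ\}+\sqrt{6JD_n}\le\sqrt{2hJn}+\sqrt{6JD_n}.$$

Multiplying by $J^{-1/2}$ proves part 1.

### B.4 Cooperative protocols

Draw all table entries independently and uniformly, and give round $t$ the serial number $t$. Let $v_t$ be the active terminal. For $s<t$, write $s\to t$ if $v_s=v_t$, or if $v_s$ and $v_t$ are adjacent in $H$ and $t>s+d$. Write $s\leadsto t$ if there is a directed path of positive length from $s$ to $t$. Given the activations and the agents' seeds, the action in round $t$ is a function of the feedback in the rounds $s\leadsto t$.

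**Entries cannot be guessed.** Almost surely, if round $t$ guesses an entry correctly, then that entry was revealed in some round $s\leadsto t$.

To see this, fix $t$ and an entry, and condition on everything except that entry. Simulate the rounds $s\leadsto t$ in order, followed by the action of round $t$. Declare every guess of the entry wrong, and stop if the entry is about to be revealed. The simulation does not depend on the entry's value, and it makes finitely many guesses. Almost surely they are all wrong, in which case the simulation agrees with the real run until it stops. A countable union over rounds and entries proves the claim.

**Passwords need many paths.** Let $t_r$ be the first round in which $P_r$ is revealed, if there is one. The action of that round is redeem$(r,j,A)$ for some $j$ and $A$. The stamp $S_{r,j,i}$ can be revealed only in round $i$, by a correct guess of $U_{r,j}$. That ticket can be revealed only in round $j$, which requires a correct guess of $P_{r-1}$ if $r\ge2$. With $t_0=0$, the claim gives

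$$t_{r-1}<j,\qquad j\leadsto i\leadsto t_r\quad\text{for all }2h-2\text{ rounds }i\in A.\tag{12}$$

**Each window yields few passwords.** Any window contains at most $hd$ of the rounds $t_r$. In a window that is not repeating, every arrow spans more than $d$ rounds. Directed paths in such a window have at most $h$ vertices, and by (12) the window contains at most $h$ of the $t_r$.

In a sparse window, at most two directed paths join any two given rounds. Indeed, the union of three would be a connected graph on at most $3h$ vertices with no more edges than vertices. Such a graph has at most one cycle, and hence at most two paths between any two vertices.

So in a sparse window, at most $2(h-2)$ rounds are interior to directed paths between two given rounds. If $t_{r-1}$ and $t_r$ lay in the same sparse window, all the paths in (12) would lie in it too, and they would have at least $2h-2$ interior rounds. A sparse window therefore contains at most one $t_r$.

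By (11), each window contains at most two of the $t_r$ in expectation. The expected number of passwords revealed by time $T$ is then at most $2T/(hd)=J/2$. By (12), revealing $P_J$ requires revealing all $J$ passwords, so this has probability at most $1/2$. Otherwise, almost surely, every round has loss $J^{-1/2}$.

Averaging over the table, some admissible sequence has

$$R_T\ge\frac{T}{2\sqrt J}=\frac14\sqrt{hdT}.\qquad∎$$
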